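# A Short Proof of the Null Limit Theorem for the Expected Conditional Characteristic Function-based Independence Criterion

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ke and Yin (2020) estimated their independence criterion by a kernel-smoothed U-statistic of order five and showed that it is asymptotically normal under independence. We give a short, self-contained proof of this theorem. Renaming summation indices turns the statistic into a sum over pairs, and one Taylor expansion, made after leaving out a pair of observations, yields the normal limit. The proof needs no higher-order Hoeffding projections, martingales or fourth moments, and it quotes no central limit theorem. It also dispenses with the smoothness assumption, weakens the moment assumption and provides a rate of convergence.

**KEYWORDS:** Characteristic function; Degenerate U-statistic; Independence; Kernel regression; Stein's method.

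## 1. Introduction

Many tests of independence are built on degenerate U- or V-statistics. For distance covariance (Székely, Rizzo, and Bakirov 2007) and the Hilbert–Schmidt independence criterion (Gretton et al. 2008), the kernel is fixed and the null limit is a weighted sum of chi-squared variables. Measures that condition on a continuous variable are harder to analyze, because smoothing makes the kernel change with the sample size. The expected conditional characteristic function-based independence criterion (ECCFIC) of Ke and Yin (2020) is such a measure. The principal limit theorem for it, their Theorem 9, states that a smoothed U-statistic of order five is asymptotically normal under independence.

The statistical literature has a standard route to theorems of this kind. One symmetrizes the kernel, computes its Hoeffding decomposition, discards the projections of order three and higher, and applies a central limit theorem to the projection of order two; see Fan and Li (1996). Hall (1984) and de Jong (1987) derived suitable theorems from the martingale central limit theorem. Jammalamadaka and Janson (1986) gave conditions adapted to kernels that concentrate on nearby points. Rinott and Rotar (1997) and Döbler and Peccati (2019) obtained error bounds by exchangeable pairs and fourth-moment calculations.

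Other estimators of conditional dependence measures have been studied as well. Deb, Ghosal, and Sen (2020) estimated a normalized ECCFIC by geometric graphs and proved a normal null limit. Azadkia and Dette (2026) treated a kernel estimator of Chatterjee's coefficient through permutation statistics. These results concern different statistics from that of Ke and Yin.

In this article, we prove Theorem 9 of Ke and Yin (2020) from first principles, for every dimension and every bandwidth sequence that it allows. The argument consists of one algebraic identity and two short lemmas. The second lemma specializes known ideas. Deriving a differential equation for the characteristic function is Tikhomirov's (1980) form of the method of Stein (1972). Deleting all summands that share an index with a given one is the device of Barbour and Eagleson (1985) and Barbour, Karoński, and Ruciński (1989). Our contribution is the reduction to pairs, together with the observation that degeneracy then makes the linear Taylor term exact, while the crudest bound on the remainder is already small enough. Ke and Yin's own proof is in a supplement that we have not seen, and we know of no later proof. Our comparisons are therefore with the standard route described above.

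Section 2 recalls the measure and settles its more elementary properties. Section 3 presents the theorem and the ingredients of its proof. Section 4 gives two extensions, and Section 5 discusses what has been simplified. The proofs are in the Appendix, where Sections A.1–A.3 establish the main theorem.

## 2. ECCFIC and Its Elementary Properties

This section supplies background. Its arguments are standard and are not used later.

### 2.1. The Population Measure

Let $\mathbf X\in\mathbb R^p$ and $\mathbf Y\in\mathbb R^q$ be random vectors, and let $H_0$ be the hypothesis that they are independent. Let $K$ be a measurable positive-definite kernel with $EK^{1/2}(\mathbf X,\mathbf X)<\infty$. Writing $\nu_{\mathbf y}\equiv P_{\mathbf X|\mathbf Y=\mathbf y}-P_{\mathbf X}$, the generalized ECCFIC is

$$
\mathcal H_K^2(\mathbf X|\mathbf Y)\equiv E\gamma_K^2(\mathbf Y),\qquad \gamma_K^2(\mathbf y)\equiv\iint K\,d\nu_{\mathbf y}\,d\nu_{\mathbf y}.
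$$

For a characteristic kernel, $\gamma_K^2(\mathbf y)=0$ means $\nu_{\mathbf y}=0$, so the measure vanishes exactly under $H_0$. This is Theorem 4 of Ke and Yin (2020).

Now suppose $EK(\mathbf X,\mathbf X)<\infty$, and put $\rho(\mathbf x,\mathbf x')\equiv K(\mathbf x,\mathbf x)+K(\mathbf x',\mathbf x')-2K(\mathbf x,\mathbf x')$. Since $\nu_{\mathbf y}$ has total mass zero, $-\iint\rho\,d\nu_{\mathbf y}\,d\nu_{\mathbf y}=2\gamma_K^2(\mathbf y)$, as in Sejdinovic et al. (2013). Averaging over $\mathbf Y$ gives Ke and Yin's Theorem 3, the equivalence of the distance and kernel forms of the measure.

### 2.2. Slicing on Y

Throughout, $(\mathbf X_t,\mathbf Y_t)$, $t=1,\dots,n$, are iid copies of $(\mathbf X,\mathbf Y)$. If $\mathbf Y$ has $L\ge2$ levels, the slicing statistic $n\mathcal H^2_{K,n}(\mathbf X|\mathbf Y)$ is the between-group sum of squares of the features $K(\cdot,\mathbf X_t)$. Its null limit reduces to classical ANOVA, one coordinate at a time.

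**Proposition 1.** *Suppose that the reproducing kernel Hilbert space of $K$ is separable and $EK(\mathbf X,\mathbf X)<\infty$. Let $\theta_1,\theta_2,\dots$ be the positive eigenvalues of the covariance operator of $K(\cdot,\mathbf X)$. Under $H_0$, $n\mathcal H^2_{K,n}(\mathbf X|\mathbf Y)\xrightarrow{d}\sum_j\theta_jV_j$, where the $V_j$ are independent $\chi^2_{L-1}$ variables.*

This is their Theorem 7, whose weights are the numbers $\theta_j/\{(L-1)\sum_r\theta_r\}$, each listed $L-1$ times. The difficulty lies in the continuous case, to which we now turn.

## 3. The Kernel Regression Estimator and Its Asymptotic Null Distribution

In this section, we state the main theorem, rewrite the estimator as a sum over pairs, and give a normal approximation for such sums.

### 3.1. The Main Theorem

Take a smoothing kernel $G:\mathbb R^q\to\mathbb R$ and a bandwidth $h\equiv h(n)>0$. Put $G_h(\mathbf y)\equiv h^{-q}G(\mathbf y/h)$, $G_{ti}\equiv G_h(\mathbf Y_t-\mathbf Y_i)$ and $K_{ij}\equiv K(\mathbf X_i,\mathbf X_j)$. For $n\ge5$, the estimator of Ke and Yin is

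$$
\Gamma_n^U\equiv\frac1{(n)_5}\sum_{(t,i,j,a,b)}G_{ti}G_{tj}\,(K_{ij}-K_{ia}-K_{jb}+K_{ab}), \tag{1}
$$

where $(n)_r\equiv n(n-1)\cdots(n-r+1)$ and the sum runs over ordered tuples of distinct indices. We work under the following conditions.

(A1) $G$ is integrable and square integrable.

(A2) $h\to0$ and $nh^q\to\infty$.

(A3) $\mathbf Y$ has a density $f$ bounded by a constant $M$.

**Theorem 1 (Asymptotic Null Distribution).** *Let (A1)–(A3) hold, and let $K$ be any symmetric measurable function with $E|K_{12}|^3<\infty$. Under $H_0$,*

$$
nh^{q/2}\,\Gamma_n^U\xrightarrow{d}N(0,2\sigma^2),\qquad \sigma^2\equiv C_G\,\tau^2\,Ef^3(\mathbf Y),
$$

*where*

$$
\tau^2\equiv EK_{12}^2-2EK_{12}K_{13}+(EK_{12})^2,\qquad C_G\equiv\int\Big\{\int G(\mathbf u)G(\mathbf u+\mathbf v)\,d\mathbf u\Big\}^2d\mathbf v .
$$

Theorem 1 contains Theorem 9 of Ke and Yin (2020). Their condition (C1) makes $G$ a product of $q$ copies of a bounded integrable function $g$. Hence (A1) holds and $C_G=C^q$, with their constant $C=\int\{\int g(u)g(u+v)\,du\}^2dv$. Their (C2) is (A2). Their (C3) places $f$ in the class $\mathcal F_\nu^\infty$ of Robinson (1988), whose members are bounded, so (A3) holds. Finally, they take $K$ positive definite with $EK_{11}^2<\infty$. Then $K_{12}^2\le K_{11}K_{22}$, so even $EK_{12}^4$ is finite.

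### 3.2. A Representation via Pairs

As is usual for distance covariance, we center the kernel:

$$
k(\mathbf x,\mathbf x')\equiv K(\mathbf x,\mathbf x')-EK(\mathbf x,\mathbf X)-EK(\mathbf X,\mathbf x')+EK_{12},\qquad k_{ij}\equiv k(\mathbf X_i,\mathbf X_j).
$$

Then $E(k_{12}|\mathbf X_1)=0$ and $Ek_{12}^2=\tau^2$. In particular, the $k_{ij}$ with $i<j$ are uncorrelated. Under $H_0$, conditioning on $\mathbf Y_1,\dots,\mathbf Y_n$ therefore gives

$$
E\Big(\sum_{i<j}c_{ij}k_{ij}\Big)^2=\tau^2\sum_{i<j}Ec_{ij}^2 \tag{2}
$$

for any square-integrable functions $c_{ij}$ of $\mathbf Y_1,\dots,\mathbf Y_n$.

The centering terms cancel in (1), so the factor in parentheses equals $k_{ij}-k_{ia}-k_{jb}+k_{ab}$. Split (1) into the four corresponding sums. Exchange the names of $j$ and $a$ in the second, those of $i$ and $b$ in the third, and both pairs of names in the fourth. Every sum now carries the factor $k_{ij}$, and the four coefficients add up to

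$$
G_{ti}G_{tj}-G_{ti}G_{ta}-G_{tb}G_{tj}+G_{tb}G_{ta}=(G_{ti}-G_{tb})(G_{tj}-G_{ta}).
$$

Let $B_{ij}$ be the average of this product over the $(n-2)_3$ ordered triples $(t,a,b)$ of distinct indices outside $\{i,j\}$. Since $B_{ij}=B_{ji}$, we obtain the exact identity

$$
S_n\equiv nh^{q/2}\,\Gamma_n^U=\frac{2h^{q/2}}{n-1}\sum_{i<j}B_{ij}k_{ij}. \tag{3}
$$

By (2), approximating $S_n$ only requires approximating the single weight $B_{12}$ in mean square. For this we use

$$
w(\mathbf y,\mathbf y')\equiv\int G_h(\mathbf z-\mathbf y)G_h(\mathbf z-\mathbf y')f(\mathbf z)\,d\mathbf z,\qquad w_{ij}\equiv w(\mathbf Y_i,\mathbf Y_j).
$$

**Lemma 1 (Weights).** *Under (A1)–(A3), there is a constant $c$, depending only on $G$ and $M$, such that*

1. *$|w(\mathbf y,\mathbf y')|\le ch^{-q}$ and $E|w(\mathbf y,\mathbf Y)|\le c$ for all $\mathbf y,\mathbf y'$;*
2. *$h^qE(B_{12}-w_{12})^2\le c\{h^q+(nh^q)^{-1}\}$;*
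3. *$h^qEw_{12}^2\to C_G\,Ef^3(\mathbf Y)$.*

### 3.3. Normal Approximation via Leaving Out a Pair

Let $Z_1,\dots,Z_n$, $n\ge3$, be iid, and let $H_{ij}\equiv H(Z_i,Z_j)$ for a symmetric real function $H$ with $E(H_{12}|Z_1)=0$ and $E|H_{12}|^3<\infty$. The $H_{ij}$ with $i<j$ are uncorrelated. Put

$$
T\equiv\sum_{i<j}H_{ij},\qquad s^2\equiv ET^2=\binom n2EH_{12}^2,
$$

$$
\varepsilon\equiv n^2E|H_{12}|^3+n^3E\big(|H_{12}|H_{13}^2\big)+\frac{2s^3}{\sqrt n}.
$$

**Lemma 2 (Normal Approximation).** *If $F:\mathbb R\to\mathbb C$ has a $\Lambda$-Lipschitz derivative, then*

$$
\big|E\{TF(T)\}-s^2EF'(T)\big|\le\Lambda\varepsilon. \tag{4}
$$

*Consequently, for all real $\xi$,*

$$
\big|Ee^{\mathrm i\xi T}-e^{-s^2\xi^2/2}\big|\le\varepsilon|\xi|^3/3. \tag{5}
$$

Theorem 1 follows by replacing $B_{ij}$ with $w_{ij}$ in (3) and applying (5). The two bounds in part 1 of Lemma 1 control the moments that appear in $\varepsilon$.

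## 4. Two Extensions

Theorem 1 does not require positive definiteness, so the kernel can be truncated freely. This reduces the moment condition to the one needed to define $\sigma^2$.

**Corollary 1 (Second Moments).** *Theorem 1 remains true when $E|K_{12}|^3<\infty$ is replaced by $EK_{12}^2<\infty$.*

For a positive-definite kernel, $EK(\mathbf X,\mathbf X)<\infty$ is thus sufficient, just as for the slicing estimator.

The proof is also quantitative. Let $d_W(U,V)$ be the Wasserstein distance, that is, the supremum of $|E\psi(U)-E\psi(V)|$ over 1-Lipschitz functions $\psi$, and let $N$ be standard normal.

**Corollary 2 (Rate of Convergence).** *In the setting of Theorem 1, if $\sigma^2>0$, then*

$$
d_W\Big(\Gamma_n^U\big/\sqrt{\operatorname{var}\Gamma_n^U},\ N\Big)=O\big(h^{q/2}+(nh^q)^{-1/2}\big).
$$

## 5. Discussion

We have shortened both halves of the standard argument. In the first half, the symmetrized kernel of order five and its projections of orders three, four and five are replaced by identity (3) and one variance bound for $B_{12}$. Overlapping index sets never have to be classified.

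In the second half, Hall's theorem would require bounds on $EH_{12}^4$ and on the four-cycle $EH_{12}H_{23}H_{34}H_{41}$. Its proof in turn rests on the concentration of a conditional variance and on the martingale central limit theorem. In Lemma 2, the quantity that plays the role of the conditional variance is a constant, by (6) below, so there is no concentration to prove.

Lemma 2 does not replace Hall's theorem in general. The absolute values in $\varepsilon$ discard cancellation, which is harmless for the localized weights of kernel smoothing but can be costly for oscillating kernels. Also, (2) uses the independence of $\mathbf X$ and $\mathbf Y$, so limits under alternatives would need further arguments.

## Appendix: Proofs

We write $\|\cdot\|_r$ for the norm of $L^r(\mathbb R^q)$. Note that $\|G_h\|_1=\|G\|_1$ and $\|G_h\|_2^2=h^{-q}\|G\|_2^2$.

### A.1. Proof of Lemma 1

*Part 1.* The Cauchy–Schwarz inequality gives $|w|\le M\|G\|_2^2h^{-q}$. Bounding both densities by $M$ and integrating first over $\mathbf y'$ and then over $\mathbf z$ gives $E|w(\mathbf y,\mathbf Y)|\le M^2\|G\|_1^2$.

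*Part 2.* We bound the bias and the variance of $B_{12}$ given $(\mathbf Y_1,\mathbf Y_2)$. Let $f_h(\mathbf z)\equiv EG_h(\mathbf z-\mathbf Y)$, so that $|f_h|\le M\|G\|_1$. Then

$$
E(B_{12}|\mathbf Y_1,\mathbf Y_2)=\int\{G_h(\mathbf z-\mathbf Y_1)-f_h(\mathbf z)\}\{G_h(\mathbf z-\mathbf Y_2)-f_h(\mathbf z)\}f(\mathbf z)\,d\mathbf z .
$$

This differs from $w_{12}$ by three terms, each at most $M^2\|G\|_1^2$ in absolute value.

For the variance we count overlaps, as in Hoeffding (1948). Given $(\mathbf Y_1,\mathbf Y_2)$, the summands of $B_{12}$ are identically distributed, and two of them are independent unless their triples share an index. The proportion of pairs of triples that share an index is at most $9/(n-2)$. Bounding each such covariance by a second moment, we get

$$
E\operatorname{var}(B_{12}|\mathbf Y_1,\mathbf Y_2)\le\frac9{n-2}E\{(G_{31}-G_{35})^2(G_{32}-G_{34})^2\}\le\frac{9}{n-2}\big(2M\|G\|_2^2h^{-q}\big)^2 .
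$$

The last step holds because, given $\mathbf Y_3$, the two differences are independent and each has second moment $2\operatorname{var}(G_{31}|\mathbf Y_3)\le2M\|G_h\|_2^2$. Adding the squared bias and multiplying by $h^q$ proves the claim.

*Part 3.* Substituting $\mathbf z=\mathbf y+h\mathbf u$ gives

$$
w(\mathbf y,\mathbf y-h\mathbf v)=h^{-q}\int G(\mathbf u)G(\mathbf u+\mathbf v)f(\mathbf y+h\mathbf u)\,d\mathbf u .
$$

Hence

$$
h^qEw_{12}^2=\iiint G(\mathbf u)G(\mathbf u+\mathbf v)G(\mathbf u')G(\mathbf u'+\mathbf v)\,J_h\,d\mathbf u\,d\mathbf u'\,d\mathbf v,
$$

where $J_h\equiv\int f(\mathbf y)f(\mathbf y-h\mathbf v)f(\mathbf y+h\mathbf u)f(\mathbf y+h\mathbf u')\,d\mathbf y\le M^3$. Since $f$ is bounded and translation is continuous in $L^1$, we have $J_h\to\int f^4=Ef^3(\mathbf Y)$ for fixed $\mathbf u,\mathbf u',\mathbf v$. The product of the four $G$'s has absolute integral at most $\|G\|_1^2\|G\|_2^2$, so dominated convergence applies. ∎

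### A.2. Proof of Lemma 2

Write $T=R+\Delta$, where

$$
\Delta\equiv H_{12}+\sum_{j\ge3}(H_{1j}+H_{2j})
$$

and $R$ depends only on $Z_3,\dots,Z_n$. For $j\ge3$, the product $H_{12}H_{1j}$ integrates to zero over $Z_2$, and $H_{12}H_{2j}$ integrates to zero over $Z_1$. Thus

$$
E(H_{12}|Z_3,\dots,Z_n)=0,\qquad E(H_{12}\Delta|Z_3,\dots,Z_n)=EH_{12}^2. \tag{6}
$$

Taylor's formula gives $|F(T)-F(R)-\Delta F'(R)|\le\Lambda\Delta^2/2$. Multiplying the expansion by $H_{12}$, taking expectations and using (6), we find

$$
\big|E\{H_{12}F(T)\}-EH_{12}^2\,EF'(R)\big|\le\frac\Lambda2E\big(|H_{12}|\Delta^2\big).
$$

By symmetry, $E\{TF(T)\}=\binom n2E\{H_{12}F(T)\}$. Also $|F'(R)-F'(T)|\le\Lambda|\Delta|$. Therefore

$$
\big|E\{TF(T)\}-s^2EF'(T)\big|\le\Lambda\Big\{\frac{n^2}4E\big(|H_{12}|\Delta^2\big)+s^2E|\Delta|\Big\}. \tag{7}
$$

Given $(Z_1,Z_2)$, the terms $H_{1j}+H_{2j}$, $j\ge3$, are iid with mean zero. Hence

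$$
\begin{aligned}
E\big(|H_{12}|\Delta^2\big)&=E|H_{12}|^3+(n-2)E\{|H_{12}|(H_{13}+H_{23})^2\}\\
&\le E|H_{12}|^3+4nE\big(|H_{12}|H_{13}^2\big).
\end{aligned}
$$

Moreover, $(E|\Delta|)^2\le E\Delta^2=(2n-3)EH_{12}^2\le4s^2/n$. Inserting these two bounds in (7) proves (4).

Now let $\varphi(\xi)\equiv Ee^{\mathrm i\xi T}$ and take $F(x)=e^{\mathrm i\xi x}$, for which $\Lambda=\xi^2$. Then (4) reads $|\varphi'(\xi)+s^2\xi\varphi(\xi)|\le\varepsilon\xi^2$. Inequality (5) follows from

$$
\varphi(\xi)-e^{-s^2\xi^2/2}=\int_0^\xi e^{-s^2(\xi^2-u^2)/2}\{\varphi'(u)+s^2u\varphi(u)\}\,du,
$$

because the exponential in the integrand is at most one. ∎

### A.3. Proof of Theorem 1

Let $\delta_n\equiv h^{q/2}+(nh^q)^{-1/2}$, which tends to zero by (A2). Take

$$
Z_i\equiv(\mathbf X_i,\mathbf Y_i),\qquad H_{ij}\equiv\frac{2h^{q/2}}{n-1}\,w_{ij}k_{ij}.
$$

Under $H_0$ the $w_{ij}$ are independent of $\mathbf X_1,\dots,\mathbf X_n$, so $E(H_{12}|Z_1)=0$. Write $T_n$, $s_n$ and $\varepsilon_n$ for the quantities of Section 3.3. By (2), (3) and parts 2 and 3 of Lemma 1,

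$$
E(S_n-T_n)^2=\frac{2n\tau^2}{n-1}\,h^qE(B_{12}-w_{12})^2=O(\delta_n^2),\qquad s_n^2=\frac{2n\tau^2}{n-1}\,h^qEw_{12}^2\to2\sigma^2. \tag{8}
$$

Part 1 of Lemma 1 gives

$$
E|w_{12}|^3\le c^3h^{-2q},\qquad E\big(|w_{12}|w_{13}^2\big)\le ch^{-q}E|w_{12}w_{13}|\le c^3h^{-q},
$$

where the last step conditions on $\mathbf Y_1$. By the inequalities of Hölder and Jensen, $E(|k_{12}|k_{13}^2)\le E|k_{12}|^3<\infty$. The moments of $H$ factor under $H_0$, and so

$$
\varepsilon_n=O\big(n^{-1}h^{-q/2}+h^{q/2}+n^{-1/2}\big)=O(\delta_n). \tag{9}
$$

By (5), (8) and (9), for every $\xi$,

$$
\big|Ee^{\mathrm i\xi S_n}-e^{-s_n^2\xi^2/2}\big|\le|\xi|\,E|S_n-T_n|+\varepsilon_n|\xi|^3/3\to0 .
$$

Since $s_n^2\to2\sigma^2$, Lévy's continuity theorem completes the proof. ∎

### A.4. Proofs of the Corollaries

*Corollary 1.* Write $S_n(K)$ to show the dependence on $K$, which is linear. Formulas (2) and (3) need only $EK_{12}^2<\infty$. The map $K\mapsto k$ is an orthogonal projection in $L^2(P_{\mathbf X}\times P_{\mathbf X})$, so $\tau^2\le EK_{12}^2$. By Lemma 1, $h^qEB_{12}^2$ is bounded. Hence $ES_n(K)^2\le c'EK_{12}^2$, with $c'$ free of $n$ and $K$.

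Put $K^{(m)}\equiv K\,I\{|K|\le m\}$. Applying this bound to $K-K^{(m)}$ shows that

$$
\sup_nE\{S_n(K)-S_n(K^{(m)})\}^2\to0\quad\text{as }m\to\infty .
$$

Theorem 1 applies to each $K^{(m)}$, and the limiting variances tend to $2\sigma^2$ by continuity of the projection. Letting first $n$ and then $m$ tend to infinity in the characteristic functions proves the claim. ∎

*Corollary 2.* We use the following standard fact (Chen, Goldstein, and Shao 2011, Lemma 2.4). For every 1-Lipschitz $\psi$, the equation $F_0'(x)-xF_0(x)=\psi(x)-E\psi(N)$ has a solution whose derivative is 2-Lipschitz.

Applying (4) to $F(x)=F_0(x/s_n)/s_n$ gives $d_W(T_n/s_n,N)\le2\varepsilon_n/s_n^3$. Since $ES_n=0$, the triangle inequality shows that the $L^2$ distance between $S_n/\sqrt{\operatorname{var}S_n}$ and $T_n/s_n$ is at most $2\{E(S_n-T_n)^2\}^{1/2}/s_n$. Both bounds are $O(\delta_n)$ by (8) and (9). ∎

### A.5. Proof of Proposition 1

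Expand the centered features in the eigenvectors of their covariance operator. The coordinates $\eta_{t1},\eta_{t2},\dots$ of observation $t$ are uncorrelated, with variances $\theta_j$, and $\sum_j\theta_j<\infty$. We have $n\mathcal H^2_{K,n}(\mathbf X|\mathbf Y)=\sum_jQ_j$, where $Q_j$ is the between-group sum of squares of coordinate $j$.

Let $n_l$ be the size of group $l$, and let $U_{lj}$ be $n_l^{-1/2}$ times the sum of $\eta_{tj}$ over that group (zero if the group is empty). Then $Q_j$ is the squared length of the projection of $(U_{lj})_{l\le L}$ onto the orthogonal complement of the unit vector $(\sqrt{n_l/n})_{l\le L}$. Almost surely, this unit vector converges and every $n_l\to\infty$.

Condition on the $\mathbf Y_t$. By the multivariate central limit theorem, the $U_{lj}$ with $l\le L$ and $j\le m$ converge jointly to independent $N(0,\theta_j)$ variables. Thus $\sum_{j\le m}Q_j\xrightarrow{d}\sum_{j\le m}\theta_jV_j$. Finally, $E\sum_{j>m}Q_j\le(L-1)\sum_{j>m}\theta_j$ for all $n$, so we may let $m\to\infty$. ∎
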